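# The Marginal Regressions of a Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric independence screening examines a single-index model through its marginal regression curves. We ask which curves can occur. Differentiation under the expectation gives one identity among the curves for each order of average derivative. For independent covariates with smooth positive densities on compact intervals, and for almost every index vector, we prove that there is no other constraint: every family of smooth curves obeying these identities comes from exactly one link. The exceptional indices are characterized by a small divisor condition.

With $s$ active covariates, recovering the link costs $s-1$ derivatives. The critical cost rises to $s$ when two of the densities each take equal values at their endpoints. It follows that screening can rank the active variables in any order and can miss all but one of them. For almost every index it cannot miss them all, and we determine the sharp exponent of the signal strength it needs.

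**Index words:** average derivative, independence screening, range theorem, Riesz basis, single-index model, small divisors

## 1 Introduction

When covariates far outnumber observations, it is common to examine them one at a time before fitting a joint model. [8] developed this approach for linear regression, and [7] replaced the marginal lines by marginal splines. Chapter 3 of [18] applies it to the single-index model $E(Y|X)=g(X^T\theta)$. There, a curve $g_j(X_j\theta_j)$ is fitted for each covariate, and the covariates are ranked by the fitted coefficient or by the residual sum of squares. The method presumes that the marginal curves inherit useful structure from the joint model.

What they inherit is largely unknown. [4] point out that the coefficient in a marginal single-index fit is not identifiable. The screening guarantees of [4], [7] and [12] take a marginal signal as a hypothesis. [15] recover the support from marginal statistics under a Gaussian design and a condition on the link. [5] show that a random shift of the design makes a fixed target function easy to learn. For general designs, the known relations among the curves are those behind average derivative estimation [10].

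In this article we ask: *given $\theta$, which families of curves are the marginal regressions of some single-index model with index $\theta$?* To our knowledge, this question has not been considered. For independent bounded covariates we answer it with a range theorem, in which average derivatives play the part of the moment conditions for the Radon transform [14]. Its quantitative form turns the marginal signal hypothesis into a sharp inequality. The exceptional set of indices does not depend on the link, and the design is not perturbed.

Our tools have a history in analysis. The absence of common transform zeros governs local two-radii theorems and multichannel deconvolution [2, 3]. Diophantine losses of regularity occur in boxcar deconvolution [11] and in the simultaneous control of strings [1, 6]. For uniform covariates our exponentials are those of the string problem, which is the closest mathematical precedent. Lemma 6.1 is a case of the classical theory of sine-type functions [19], and the metric estimate is of the kind studied in [9].

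Section 2 sets up the problem and Section 3 states the main results. Section 4 applies them to ultra-high dimensional selection, and Section 5 gives examples. The assumptions and proofs are collected in Section 6.

## 2 Single-Index Model and Its Marginal Regressions

### 2.1 The Marginal Curves

Label the active covariates $1,\dots,s$, where $s\ge2$ is fixed, so that

$$E(Y|X)=g(Z),\qquad Z=\sum_{j=1}^s\theta_jX_j,\qquad \theta_j\neq0 .$$

Throughout, $X_1,\dots,X_s$ are independent with positive densities $q_j\in C^2[0,1]$. Other compact intervals reduce to this case by rescaling. The length of $\theta$ plays no role, so "almost every $\theta$" may refer to $\mathbb R^s$ or to the unit sphere.

Let $I$ be the range of $Z$. The spaces $L^2$ and $H^t$ (Sobolev) are taken with Lebesgue measure. The $j$th marginal curve is

$$f_j(x)=T_jg(x)=E\,g\Big(\theta_jx+\sum_{k\ne j}\theta_kX_k\Big),\qquad 0\le x\le1 .$$

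Put $\sigma^2=\operatorname{Var}g(Z)$ and $\sigma_j^2=\operatorname{Var}f_j(X_j)$. At the population level, ranking by residual sum of squares is ranking by $\sigma_j$.

For smooth $g$ we have $Ef_j^{(l)}(X_j)=\theta_j^lEg^{(l)}(Z)$, and therefore

$$\theta_1^{-l}Ef_1^{(l)}(X_1)=\cdots=\theta_s^{-l}Ef_s^{(l)}(X_s). \tag{2.1}$$

We call a family $(f_1,\dots,f_s)$ *compatible to order $N$* if (2.1) holds for $0\le l\le N$.

### 2.2 Resonance and Small Divisors

For complex $z$, define

$$M_j(z)=Ee^{zX_j},\qquad D_j(z)=\prod_{k\ne j}M_k(z\theta_k/\theta_j).$$

If $M_j(\zeta)=0$, the link $g_\zeta(u)=e^{\zeta u/\theta_j}$ satisfies

$$T_jg_\zeta(x)=D_j(\zeta)e^{\zeta x},\qquad T_kg_\zeta=0\quad(k\ne j). \tag{2.2}$$

We call $\theta$ *nonresonant* if $D_j(\zeta)\ne0$ for every $j$ and every zero $\zeta$ of $M_j$. We say that $\theta$ has *type $\kappa$* if, for some $c>0$ and all such $j$ and $\zeta$,

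$$|D_j(\zeta)|\ge c|\zeta|^{-\kappa}.$$

It has *finite type* if it has type $\kappa$ for some $\kappa$. Finally, let

$$\kappa_0=\begin{cases}s,&\text{if } q_j(0)=q_j(1)\text{ for at least two } j,\\ s-1,&\text{otherwise.}\end{cases}$$

## 3 Main Results

The first theorem describes the possible families of marginal curves.

**Theorem 3.1.** *Suppose Assumption (A1) in Section 6.1 holds, and let $Tg=(T_1g,\dots,T_sg)$.*

1. *(Uniqueness) $T$ is one-to-one on $L^2(I)$ if and only if $\theta$ is nonresonant.*
2. *(Range) $T$ maps $C^\infty(I)$ onto the set of $C^\infty[0,1]$ families compatible to every order if and only if $\theta$ has finite type.*

The type of $\theta$ measures both the smoothness lost in recovering the link and the signal lost in passing to the marginals.

**Theorem 3.2.** *Suppose (A1) holds. Fix $\kappa>0$ and integers $N\ge\kappa$ and $r\ge1$. The following are equivalent.*

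*(a) $\theta$ has type $\kappa$.*

*(b) There is a constant $C$ such that every $H^N$ family compatible to order $N$ equals $Tg$ for a link with*
$$\|g\|_{H^{N-\kappa}}\le C\sum_j\|f_j\|_{H^N}.$$

*(c) There is a constant $c>0$ such that every link with $\|g\|_{H^r}\le1$ satisfies*
$$\max_j\sigma_j\ge c\,\sigma^{1+\kappa/r}.$$

**Theorem 3.3.** *Suppose (A1) holds. No $\theta$ has type smaller than $\kappa_0$. Almost every $\theta$ has type $\kappa$ for all $\kappa>\kappa_0$. If $\kappa_0=s-1$, almost every $\theta$ has type $s-1$.*

**Remark 1.** When $\theta$ has type $s-1$, the range is known exactly at every integer smoothness. By Theorems 3.1 and 3.2 and Lemma 6.2, for each integer $r\ge0$, $T$ is an isomorphism from $H^r(I)$ onto the $H^{r+s-1}$ families compatible to order $r+s-1$.

We can now say how much the curves reveal about the index.

**Corollary 3.1.** *Suppose (A1) holds.*

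1. *Let $(f_j)$ come from a $C^\infty$ link $g$ and an index $\theta^*$. If $Eg^{(l)}(Z)\neq0$ for some $l\ge1$, the curves determine $(\theta_1^{*l},\dots,\theta_s^{*l})$ up to scale. Otherwise, almost every $\theta$ produces exactly the same curves with some $C^\infty$ link.*
2. *Families of the second kind are $L^2$-dense among all families with a common mean.*
3. *For nonresonant $\theta$, every vector in $[0,\infty)^s$ equals $(\sigma_1,\dots,\sigma_s)$ for some analytic link. The zero vector arises only from constant links.*

**Remark 2.** For a binary response, $f_j$ determines the joint law of $(Y,X_j)$. After the links are scaled to give valid probabilities, part 3 shows that any proper subset of the active variables can be marginally independent of $Y$. Changing the marginal measure of dependence therefore does not help.

## 4 Algorithm

Theorem 3.2 guarantees one visible variable, and Corollary 3.1 shows that no more can be guaranteed. One is enough, because it exposes the others in bivariate fits.

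Suppose there are $n$ observations on $p$ covariates. For an integer $r\ge1$, let

$$\ell_n=\max\{\log p,\ n^{1/(r+s-1)}\},\qquad \epsilon_n=(\ell_n/n)^{1/2}.$$

For a set $A$ of one or two covariates, regress $Y$ on the (tensor product) splines in $X_A$ of order $r+s$, with $\lceil\ell_n^{1/2}\rceil$ equal intervals per axis. Let $\hat\sigma_A$ be the empirical standard deviation of the fitted values.

1. Find the index $\hat\jmath$ that maximizes $\hat\sigma_{\{j\}}$.
2. Select $\hat\jmath$, together with every $k$ such that $\hat\sigma_{\{\hat\jmath,k\}}-\hat\sigma_{\{\hat\jmath\}}>\tau\epsilon_n$.

The procedure uses $2p-1$ spline fits, and its first step is the residual ranking of [18]. More generally, a *marginal ranking* orders the covariates by one statistic applied to each sample $(Y_i,X_{ij})_{i\le n}$, with ties broken at random.

**Theorem 4.1.** *Suppose (A1) and (A2) hold.*

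1. *Let $\theta$ have type $\kappa$. There are constants $\tau$ and $C$ such that, whenever $\|g\|_{H^r}\le1$ and $\sigma\ge C\epsilon_n^{r/(r+\kappa)}$, the algorithm selects exactly the active set with probability at least $1-Ce^{-\ell_n}$.*
2. *Let all $p$ covariates be i.i.d., with $p=\lceil\exp(n^a)\rceil$ and $1/(r+s-1)\le a<1$. Fix any $\theta$. For some $c>0$ and infinitely many $n$, there is a binary response with $\|g\|_{H^r}\le1$ and $\sigma\ge c\,\epsilon_n^{r/(r+\kappa_0)}$ for which every marginal ranking, with probability $1-O(p^{-1/8})$, has no active variable in its first $\sqrt p$ places.*

**Remark 3.** In the setting of part 2, for almost every $\theta$, the critical signal strength for marginal ranking is

$$\sigma=(\log p/n)^{r/(2r+2\kappa_0)}.$$

This is sharp up to constants when $\kappa_0=s-1$, and sharp in the exponent when $\kappa_0=s$. Symmetric designs are thus strictly harder to screen than designs with unequal endpoint densities.

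## 5 Examples

**Example 1 (uniform covariates).** The zeros of $M_j$ are $2\pi im$, $m\ne0$, so $\theta$ is nonresonant exactly when all ratios $\theta_k/\theta_j$, $k\neq j$, are irrational. Write $\operatorname{sinc}t=(\sin t)/t$. The link

$$g(u)=\sum_{j=1}^s\frac{w_j\cos\{2\pi(u-EZ)/\theta_j\}}{\prod_{k\ne j}\operatorname{sinc}(\pi\theta_k/\theta_j)}$$

has marginal curves $w_j\cos\{2\pi(x-1/2)\}$, whichever nonresonant $\theta$ is used.

Type $\kappa$ means that $\prod_{k\ne j}\operatorname{dist}(m\theta_k/\theta_j,\mathbb Z)\ge cm^{s-1-\kappa}$ for all $j$ and $m\ge1$. For $s=2$, the index $(1,\sqrt2)$ has type 2. A Liouville ratio is nonresonant but has no finite type, so the two conditions in Theorem 3.1 differ.

**Example 2 (truncated exponential covariates).** Let $q_j(x)\propto e^{-\gamma x}$ with $\gamma\ne0$. The zeros are $\gamma+2\pi im$, $m\ne0$, and every $\theta$ with distinct entries has type $s-1$. Equal entries, like those in the simulation in Section 3.5 of [18], are resonant under every i.i.d. design satisfying (A1).

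**Example 3 (unbounded covariates).** Boundedness matters. Let the covariates be i.i.d., symmetric and self-decomposable, as are the normal, Laplace, logistic and Student laws [17]. If $|\theta_1|\ge|\theta_2|$, we may write $\theta_1X_1=\theta_2X'+W$, where $X'$ is a copy of $X_2$ and $X',W,X_2,\dots,X_s$ are independent. Then $E\{g(Z)|X',W\}=f_1(X_1)$. Also $E\{g(Z)|X'\}=f_2(X')$, since $X'$ and $X_2$ enter $Z$ symmetrically. Jensen's inequality gives $\sigma_1\ge\sigma_2$ for every link. By Corollary 3.1, truncating a normal design at any level destroys this ordering for some links.

## 6 Proof of Theorems

### 6.1 Assumptions

(A1) $X_1,\dots,X_s$ are independent, with strictly positive densities $q_j\in C^2[0,1]$.

(A2) The observations are i.i.d. and $\epsilon_n\to0$. Each inactive covariate takes values in $[0,1]$ and is independent of $(X_1,\dots,X_s,Y)$. Given the active covariates, $Y-g(Z)$ is sub-Gaussian with a fixed constant.

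Constants may depend on $\theta$, the $q_j$, the smoothness indices and the sub-Gaussian constant, but not on $g$, $n$ or $p$.

We assume $\theta_j>0$, so that $I=[0,L]$ with $L=\sum_j\theta_j$. This loses no generality. Replacing $(X_j,\theta_j)$ by $(1-X_j,-\theta_j)$ shifts $Z$ and preserves (2.1). It also preserves the type, because all zeros lie in a vertical strip by Lemma 6.1. We work with complex functions and take real and imaginary parts when needed.

We use two standard facts about Sobolev spaces on an interval [13]. They form an interpolation scale, and for $0\le t_0<t<t_1$,

$$\|G\|_{H^t}\le C\|G\|_{H^{t_0}}^{(t_1-t)/(t_1-t_0)}\|G\|_{H^{t_1}}^{(t-t_0)/(t_1-t_0)}. \tag{6.1}$$

Write $\hat h(z)=\int h(x)e^{zx}dx$ and $w(z)=\max(1,e^{\operatorname{Re}z})$.

### 6.2 Preliminary Results

For one covariate, drop the subscript and put $F(z)=zM(z)$ and $\gamma=\log\{q(0)/q(1)\}$. The *root functions* are the functions $x^le^{\zeta x}$, where $F(\zeta)=0$ and $l\geq 0$ is less than the multiplicity of $\zeta$.

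**Lemma 6.1.** *Under (A1), the following hold.*

*(i) The zeros of $F$, with multiplicity, can be listed as $(\zeta_m)_{m\in\mathbb Z}$ with $\zeta_m=\gamma+2\pi im+O(1/|m|)$ as $|m|\to\infty$.*

*(ii) For large $|z|$, $|F(z)|\asymp w(z)d(z)$, where $d(z)=\min(1,\inf_m|z-\zeta_m|)$.*

*(iii) The root functions form a Riesz basis of $L^2[0,1]$.*

*(iv) For large $m_0$, any bounded interval $J$ and any $t\ge0$,*
$$\Big\|\sum_{|m|>m_0}c_me^{\zeta_mx}\Big\|_{H^t(J)}^2\le C\sum_{|m|>m_0}|m|^{2t}|c_m|^2 .$$

*Proof.* Two integrations by parts give

$$F(z)=q(1)(e^z-e^\gamma)+O\{w(z)/|z|\}.$$

Outside the unit discs centered at the points $\gamma+2\pi im$, we have $|e^z-e^\gamma|\asymp w(z)$. Inside such a disc, $|e^z-e^\gamma|$ is comparable to the distance from the center. Rouché's theorem, applied on the distant discs and on large circles $|z-\gamma|=(2k+1)\pi$, now gives (i).

The display also gives (ii) outside the discs. In a distant disc, $F(z)/(z-\zeta_m)$ has no zeros and has modulus $\asymp1$ on the boundary. The maximum principle, applied to this function and its reciprocal, completes (ii).

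Let $\delta_m=\zeta_m-\gamma-2\pi im$, and choose $m_0$ so large that $\zeta_m$ is simple for $|m|>m_0$ and $\delta=\sup_{|m|>m_0}|\delta_m|<\log2$. Expanding $e^{\delta_mx}$ in powers of $x$ and using Parseval's identity,

$$\Big\|\sum_{|m|>m_0}c_me^{2\pi imx}(e^{\delta_mx}-1)\Big\|_{L^2[0,1]}\le(e^\delta-1)\|c\|_{\ell^2}.$$

Since $e^\delta-1<1$, the functions $e^{\zeta_mx}$ for $|m|>m_0$, together with $e^{(\gamma+2\pi im)x}$ for $|m|\le m_0$, form a Riesz basis. The root system is its image under the identity plus an operator of finite rank. By the Fredholm alternative, (iii) follows once the root system is shown to be complete.

Suppose $h\in L^2[0,1]$ annihilates every root function. Then $\hat h/F$ is entire. Approximating $h$ in $L^1$ by smooth functions shows that $\hat h(z)=o\{w(z)\}$ as $|z|\to\infty$. Thus $\hat h/F$ tends to zero on the large circles above, and $h=0$.

The same power expansion on $J$ proves (iv) for $t=0$. Differentiation gives integer $t$, and interpolation gives the rest. ∎

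For a zero $\zeta$ of $M$, let $\mathcal E_\zeta$ be the span of its root functions. This space is invariant under translation, and differentiation maps it onto itself. Its members have mean zero, since $EX^le^{\zeta X}=M^{(l)}(\zeta)$. The only other root function is the constant. Hence the nonconstant root functions form a Riesz basis of $\{h\in L^2:Eh(X)=0\}$.

**Lemma 6.2.** *For nonempty $A\subset\{1,\dots,s\}$ and an integer $r\ge0$, the map $g\mapsto E\{g(Z)|X_A=\cdot\}$ is bounded from $H^r(I)$ to $H^{r+s-|A|}([0,1]^A)$. For $g\in H^r$, the family $Tg$ is compatible to order $r+s-1$.*

*Proof.* Averaging over one covariate gains one derivative, because

$$\theta_k\frac{d}{du}\int_0^1h(u+\theta_kx)q_k(x)dx=q_k(1)h(u+\theta_k)-q_k(0)h(u)-\int_0^1h(u+\theta_kx)q_k'(x)dx .$$

Apply this for each $k\notin A$. Compatibility extends from smooth links by continuity. ∎

**Lemma 6.3.** *If $\theta$ is nonresonant, $g\in L^2(I)$ and $Tg=0$, then $g=0$.*

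*Proof.* Let $b(v)=g(-v)$ on $[-L,0]$, and $b=0$ elsewhere. Let $\mu$, $\mu_j$ and $\nu_j$ be the densities of $Z$, $\theta_jX_j$ and $Z-\theta_jX_j$. The convolution $b*\nu_j$ is supported on $[-L,L-\theta_j]$. It vanishes on $[-\theta_j,0]$, since $(b*\nu_j)(-\theta_jx)=T_jg(x)$. Therefore

$$b*\nu_j=A_j+B_j,\qquad \operatorname{supp}A_j\subset[-L,-\theta_j],\quad\operatorname{supp}B_j\subset[0,L-\theta_j].$$

Convolution with $\mu_j$ closes the gap without creating an overlap: $A_j*\mu_j$ is supported on $[-L,0]$, and $B_j*\mu_j$ on $[0,L]$. These two functions are therefore the restrictions $A$ and $B$ of $b*\mu$ to those intervals. In particular, they do not depend on $j$.

It follows that $\hat A$ and $\hat B$ are divisible by each $\hat\mu_j(z)=M_j(\theta_jz)$. By nonresonance no two of these factors share a zero, so $\hat A/\hat\mu$ and $\hat B/\hat\mu$ are entire.

By Lemma 6.1(i), there are arbitrarily large circles about the origin that stay a fixed distance from all zeros of $\hat\mu$. On these circles, Lemma 6.1(ii) gives $|\hat\mu(z)|\ge c\,w(Lz)|z|^{-s}$. Both $|\hat B(z)|$ and $|e^{Lz}\hat A(z)|$ are at most $Cw(Lz)$. By Cauchy's estimates, $P=\hat B/\hat\mu$ and $Q=e^{Lz}\hat A/\hat\mu$ are polynomials.

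Thus $\hat b=P+e^{-Lz}Q$, and $b$ is a distribution supported on $\{-L,0\}$. Since $b$ is a function, it vanishes. ∎

For $h$ with $Eh(X_j)=0$, let $\mathcal J_jh$ be the antiderivative of $h$ that has mean zero under $X_j$. The operator $\mathcal J_j$ is bounded in $L^2$ and preserves each $\mathcal E_\zeta$.

**Lemma 6.4.** *Let $\theta$ have type $\kappa$, and let $N\ge\kappa$ be an integer. For every $h\in L^2[0,1]$ with $Eh(X_j)=0$, there is a link $G$ such that*

$$T_jG=\mathcal J_j^Nh,\qquad T_kG=0\ \ (k\ne j),\qquad\|G\|_{H^{N-\kappa}}\le C\|h\|_{L^2}.$$

*Proof.* Let $M_j(\zeta)=0$ and $\psi\in\mathcal E_\zeta$. All translates of $\psi$ have mean zero under $X_j$, so $T_k$ annihilates the link $\psi(u/\theta_j)$ for $k\ne j$. The $j$th marginal of this link lies in $\mathcal E_\zeta$. The resulting map of $\mathcal E_\zeta$ is triangular with diagonal $D_j(\zeta)\ne0$, so it is invertible.

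Expand $h$ in the nonconstant root functions. The preceding paragraph handles the finitely many terms with $|m|\le m_0$. For the remainder $\sum_{|m|>m_0}c_me^{\zeta_mx}$, take

$$G(u)=\sum_{|m|>m_0}\frac{c_m}{\zeta_m^ND_j(\zeta_m)}e^{\zeta_mu/\theta_j}.$$

Its coefficients are at most $C|c_m||m|^{\kappa-N}$ in modulus. Parts (iii) and (iv) of Lemma 6.1 give convergence in $H^{N-\kappa}$ and the norm bound. Since each $T_k$ is continuous on $L^2$, we may apply (2.2) term by term. ∎

**Lemma 6.5.** *If $\theta$ is resonant, some $C^\infty$ family compatible to every order is not of the form $Tg$ with $g\in L^2(I)$.*

*Proof.* Choose $j\ne k$ and $\lambda$ with $M_j(\theta_j\lambda)=M_k(\theta_k\lambda)=0$. For $l\in\{j,k\}$, define $\Lambda_l(f)=Ey(X_l)$, where $y$ solves $\theta_l^{-1}y'-\lambda y=f$. The homogeneous solution has mean zero, so $\Lambda_l$ is a well-defined continuous functional on $L^2$.

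Given $g$, solve $G'-\lambda G=g$. Then $y=T_lG$ corresponds to $f=T_lg$, and hence

$$\Lambda_j(T_jg)=EG(Z)=\Lambda_k(T_kg).$$

The affine function $y$ with slope $\theta_j\lambda$ and $Ey(X_j)=1$ corresponds to a mean-zero $f$ with $\Lambda_j(f)=1$. By completeness, $\Lambda_j(\psi)\ne0$ for the real or imaginary part $\psi$ of some nonconstant root function. The family with $\psi$ in position $j$ and zeros elsewhere is compatible to every order, but it violates the displayed identity. ∎

### 6.3 Proof of Theorem 3.2

*(a) implies (b).* Let $c_0,\dots,c_N$ be the common values in (2.1). A triangular system determines a polynomial $P$ of degree at most $N$ with $EP^{(l)}(Z)=c_l$ for $l\le N$. Its coefficients are bounded by $C\sum_j\|f_j\|_{H^N}$.

Put $\tilde f_j=f_j-T_jP$. The derivatives of $\tilde f_j$ of orders $0,\dots,N$ all have mean zero, so $\tilde f_j=\mathcal J_j^N\tilde f_j^{(N)}$. Apply Lemma 6.4 to $h=\tilde f_j^{(N)}$ to obtain $G_j$, and take $g=P+\sum_jG_j$.

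*(a) implies (c).* Centering $g$ increases its $H^r$ norm by at most a constant factor, so assume $Eg(Z)=0$. Let $G^{(N)}=g$, with $EG^{(l)}(Z)=0$ for $l<N$. Then $T_jG=\theta_j^N\mathcal J_j^Nf_j$. Lemma 6.4 constructs a link with these same marginals, and by Lemma 6.3 that link is $G$. Hence

$$\|G\|_{H^{N-\kappa}}\le C\max_j\sigma_j .$$

Also $\|G\|_{H^{N+r}}\le C\|g\|_{H^r}\le C$. By (6.1),

$$\sigma\le C\|G\|_{H^N}\le C(\max_j\sigma_j)^{r/(r+\kappa)}.$$

For the converses we use the links $g_\zeta$ of (2.2). The zeros of $M_j$ lie in a vertical strip and are bounded away from the origin. Hence, uniformly in $\zeta$,

$$Eg_\zeta(Z)=0,\qquad|g_\zeta|\asymp1\text{ on }I,\qquad\|g_\zeta\|_{H^t}\asymp|\zeta|^t\quad(t\ge0). \tag{6.2}$$

The last relation is immediate for integer $t$. For other $t$, (6.1) gives the upper bound directly, and it gives the lower bound when applied at an integer between $t$ and a larger integer.

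*(b) implies (a).* By Lemma 6.5, $\theta$ is nonresonant. By Lemma 6.3, the bound in (b) then holds for every smooth link. For $g_\zeta$ it reads $|\zeta|^{N-\kappa}\le C|D_j(\zeta)||\zeta|^N$.

*(c) implies (a).* By (6.2), the real or imaginary part of $g_\zeta(Z)$ has variance bounded below. Multiplying that part by a small constant times $|\zeta|^{-r}$ gives a real mean-zero link with

$$|g|\le1,\quad\|g\|_{H^r}\le1,\quad\sigma\ge c|\zeta|^{-r},\quad\max_k\sigma_k\le C|\zeta|^{-r}|D_j(\zeta)|. \tag{6.3}$$

Substitution in (c) gives $|D_j(\zeta)|\ge c|\zeta|^{-\kappa}$. ∎

### 6.4 Proof of Theorem 3.1

Lemma 6.3 gives uniqueness for nonresonant $\theta$. For resonant $\theta$, (2.2) gives a nonzero element of the kernel.

Let $\theta$ have type $\kappa$, and take a smooth family compatible to every order. For each integer $N\ge\kappa$, Theorem 3.2 gives a link in $H^{N-\kappa}$. By uniqueness these links coincide, so the link is smooth.

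Conversely, suppose $T$ is onto. By Lemmas 6.5 and 6.3, it is a continuous bijection from $C^\infty(I)$ to the Fréchet space of compatible smooth families. The open mapping theorem gives $\|g\|_\infty\le C\sum_j\|T_jg\|_{C^N}$ for some $N$. Taking $g=g_\zeta$ shows that $\theta$ has type $N$. ∎

### 6.5 Proof of Theorem 3.3 and Corollary 3.1

Resonance forces some $\theta_k/\theta_j$ to be a ratio of two zeros. It is therefore confined to countably many hyperplanes. Off these hyperplanes, only large zeros affect the type.

Fix $j$ and put $\alpha_k=\theta_k/\theta_j$. With subscripts restored, Lemma 6.1(ii) gives, for large $|m|$,

$$|D_j(\zeta_{j,m})|\asymp|m|^{-(s-1)}\prod_{k\ne j}d_k(\alpha_k\zeta_{j,m}). \tag{6.4}$$

Each factor $d_k$ is at most one. Suppose $\gamma_j=\gamma_k=0$ for some $k\ne j$. Dirichlet's theorem gives infinitely many $m$ with $\operatorname{dist}(\alpha_km,\mathbb Z)\le1/m$. For these $m$, Lemma 6.1(i) gives $d_k(\alpha_k\zeta_{j,m})=O(1/m)$. In either case of the definition of $\kappa_0$, and for every $\theta$, there is thus a $j$ such that

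$$|D_j(\zeta)|\le C|\zeta|^{-\kappa_0}\quad\text{for infinitely many zeros }\zeta\text{ of }M_j. \tag{6.5}$$

This excludes every type below $\kappa_0$.

If at most one $\gamma_j$ vanishes, the numbers $\gamma_j/\theta_j$ are distinct off finitely many hyperplanes. Then $\operatorname{Re}(\alpha_k\zeta_{j,m})\to\alpha_k\gamma_j\ne\gamma_k$, so the product in (6.4) is bounded below for large $|m|$. Almost every $\theta$ therefore has type $s-1$.

In general, let $J\subset(0,\infty)$ be a compact interval and let $0<t<1$. The set $\{\alpha\in J:d_k(\alpha\zeta_{j,m})<t\}$ is covered by $O(|m|)$ intervals of length $O(t/|m|)$, so its measure is at most $Ct$. For $0<\beta<1$, the integrals $\int_Jd_k(\alpha\zeta_{j,m})^{-\beta}d\alpha$ are consequently bounded in $m$. By Tonelli's theorem,

$$\sum_{|m|>m_0}|m|^{-1/\beta}\prod_{k\ne j}d_k(\alpha_k\zeta_{j,m})^{-\beta}<\infty$$

for almost every $(\alpha_k)\in J^{s-1}$. For such ratios, the product in (6.4) is at least $c|m|^{-1/\beta^2}$. Let $\beta\uparrow1$ and $J\uparrow(0,\infty)$ along sequences. Almost every $\theta$ then has type $\kappa$ for all $\kappa>s$. This proves Theorem 3.3.

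For part 1 of the corollary, the vector $(Ef_j^{(l)}(X_j))_j$ equals $Eg^{(l)}(Z)\,(\theta_j^{*l})_j$. If it vanishes for all $l\ge1$, the family is compatible with every $\theta$, and Theorems 3.1 and 3.3 apply. Finite combinations of root functions with a common constant term have this property, so part 2 follows from Lemma 6.1(iii).

For part 3, choose a zero $\zeta_j$ of each $M_j$, and for real $w_j$ put

$$g(u)=\sum_jw_j\operatorname{Re}\{e^{\zeta_ju/\theta_j}/D_j(\zeta_j)\}.$$

Then $f_j(x)=w_j\operatorname{Re}e^{\zeta_jx}$, so the $\sigma_j$ can be prescribed freely. The last assertion is Lemma 6.3 applied to $g-Eg(Z)$. ∎

### 6.6 Proof of Theorem 4.1

*Part 1.* For $|A|\le2$, let $f_A=E(Y|X_A)$ and $\sigma_A^2=\operatorname{Var}f_A$. Inactive members of $A$ do not affect $f_A$. We first show that there is $\rho<1$ such that, for distinct active $j$ and $k$,

$$\sigma_j\le\rho\,\sigma_{\{j,k\}}. \tag{6.6}$$

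Let $U=\theta_jX_j+\theta_kX_k$, and let $X_j'$ be a conditionally independent copy of $X_j$ given $U$. By (A1), the density of $(X_j,X_j')$ is bounded below on the part of $[0,1]^2$ where $|x-x'|\le\theta_k/(2\theta_j)$. Partition $[0,1]$ into equal intervals of length at most $\theta_k/(4\theta_j)$. The triangle inequality along chains of adjacent intervals gives, for every $\psi\in L^2$,

$$E\operatorname{Var}\{\psi(X_j)|U\}=\tfrac12E\{\psi(X_j)-\psi(X_j')\}^2\ge c\operatorname{Var}\psi(X_j).$$

Thus $\operatorname{Var}E(f_j|U)\le\rho^2\sigma_j^2$ with $\rho^2=1-c$. Since $f_{\{j,k\}}$ is a function of $U$,

$$\sigma_j^2=\operatorname{Cov}\{f_{\{j,k\}},E(f_j|U)\}\le\rho\,\sigma_j\sigma_{\{j,k\}},$$

which proves (6.6).

Next we control the fits. By Lemma 6.2, $f_A$ is uniformly bounded and has bounded $H^{r+s-2}$ norm. Spline quasi-interpolation [16] gives a uniformly bounded spline $S_A$, in the active variables of $A$, with

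$$\|f_A-S_A\|_{L^2}\le C\ell_n^{-(r+s-2)/2}\le C\epsilon_n.$$

Let $\Pi_A$ be the least squares projection, which has rank $O(\ell_n)$, and let $\|\cdot\|_n$ be the empirical norm. Then

$$\|\Pi_AY-f_A\|_n\le\|\Pi_A(Y-f_A)\|_n+\|f_A-S_A\|_n .$$

Given the columns in $A$, the entries of $Y-f_A$ are independent, centered and uniformly sub-Gaussian. A $1/2$-net of the unit sphere in the range of $\Pi_A$ bounds the first term by $C\epsilon_n$, except with probability $e^{-3\ell_n}$. Bernstein's inequality gives the same bound for the second term, and for the difference between the empirical and true standard deviations of $f_A$, except with probability $Ce^{-3\ell_n}$. There are at most $p^2\le e^{2\ell_n}$ sets $A$. Hence, with probability at least $1-Ce^{-\ell_n}$,

$$\max_{|A|\le2}|\hat\sigma_A-\sigma_A|\le C_0\epsilon_n .$$

Work on this event and take $\tau=2C_0$. We have $\sigma_{\hat\jmath}\ge\max_j\sigma_j-2C_0\epsilon_n$. By Theorem 3.2(c), a large enough constant in the hypothesis on $\sigma$ ensures $(\rho^{-1}-1)\sigma_{\hat\jmath}>4C_0\epsilon_n$. In particular, $\hat\jmath$ is active. By (6.6), every other active $k$ passes the threshold. No inactive $k$ passes it, since then $\sigma_{\{\hat\jmath,k\}}=\sigma_{\hat\jmath}$.

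*Part 2.* Here $\ell_n=\log p$. Take the links (6.3) along the zeros in (6.5), and let $Y\in\{-1,1\}$ have conditional mean $g(Z)$. Then $\max_j\sigma_j^2\le C_1|\zeta|^{-2(r+\kappa_0)}$. Choose the largest $n$ for which this bound is at most $\epsilon_n^2/4$. For that $n$, we have $\epsilon_n\asymp|\zeta|^{-(r+\kappa_0)}$, and so $\sigma\ge c\,\epsilon_n^{r/(r+\kappa_0)}$.

Fix an active $j$, and consider only the responses, column $j$ and the inactive columns. Let $P_0$ be the law obtained by making column $j$ independent of the rest. The true law has density $R=\prod_i\{1+Y_if_j(X_{ij})\}$ with respect to $P_0$, and

$$E_0R^2=(1+\sigma_j^2)^n\le p^{1/4}.$$

Under $P_0$ the $p-s+1$ columns are exchangeable, so column $j$ ranks among their first $\sqrt p$ with probability $O(p^{-1/2})$. By the Cauchy–Schwarz inequality, the true probability is $O(p^{-1/8})$. Summing over the $s$ active variables completes the proof. ∎

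## 7 Conclusion

Under (A1) and for almost every index, smooth links correspond one-to-one with smooth families of marginal curves that satisfy the average derivative identities. Those identities are all that the curves say about the index. The marginal variances used in screening are unrestricted, except that they cannot all vanish, and the small divisors determine how small the largest can be.

The results assume a fixed number of independent active covariates, and their constants depend on the index. The lower bound in Theorem 4.1 applies to marginal rankings only. We have not determined the range for dependent covariates, such as the lagged predictors in Chapter 2 of [18].

## Bibliography

[1] Avdonin, S. and Tucsnak, M. 2001. Simultaneous controllability in sharp time for two elastic strings. ESAIM: Control, Optimisation and Calculus of Variations. 6, 259–273.

[2] Berenstein, C. A. and Gay, R. 1986. A local version of the two-circles theorem. Israel Journal of Mathematics. 55, 267–288.

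[3] Casey, S. D. and Walnut, D. F. 1994. Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. SIAM Review. 36, 537–577.

[4] Chang, J., Tang, C. Y. and Wu, Y. 2016. Local independence feature screening for nonparametric and semiparametric models by marginal empirical likelihood. Annals of Statistics. 44, 515–539.

[5] Cornacchia, E., Mikulincer, D. and Mossel, E. 2025. Low-dimensional functions are efficiently learnable under randomly biased distributions. Conference on Learning Theory.

[6] Dáger, R. and Zuazua, E. 2006. Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures. Springer, Berlin.

[7] Fan, J., Feng, Y. and Song, R. 2011. Nonparametric independence screening in sparse ultra-high-dimensional additive models. Journal of the American Statistical Association. 106, 544–557.

[8] Fan, J. and Lv, J. 2008. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B. 70, 849–911.

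[9] Gallagher, P. 1962. Metric simultaneous Diophantine approximation. Journal of the London Mathematical Society. 37, 387–390.

[10] Härdle, W. and Stoker, T. M. 1989. Investigating smooth multiple regression by the method of average derivatives. Journal of the American Statistical Association. 84, 986–995.

[11] Johnstone, I. M. and Raimondo, M. 2004. Periodic boxcar deconvolution and Diophantine approximation. Annals of Statistics. 32, 1781–1804.

[12] Klusowski, J. M. and Tian, P. M. 2020. Nonparametric variable screening with optimal decision stumps. arXiv:2011.02683.

[13] Lions, J.-L. and Magenes, E. 1972. Non-Homogeneous Boundary Value Problems and Applications, Vol. I. Springer, Berlin.

[14] Ludwig, D. 1966. The Radon transform on Euclidean space. Communications on Pure and Applied Mathematics. 19, 49–81.

[15] Neykov, M., Lin, Q. and Liu, J. S. 2016. Signed support recovery for single index models in high-dimensions. Annals of Mathematical Sciences and Applications. 1, 379–426.

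[16] Schumaker, L. L. 2007. Spline Functions: Basic Theory, 3rd ed. Cambridge University Press, Cambridge.

[17] Steutel, F. W. and van Harn, K. 2004. Infinite Divisibility of Probability Distributions on the Real Line. Marcel Dekker, New York.

[18] Wang, G. 2015. High/Ultra-High Dimensional Single-Index Models. Ph.D. dissertation, University of Georgia.

[19] Young, R. M. 2001. An Introduction to Nonharmonic Fourier Series, revised ed. Academic Press, San Diego.
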